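\documentclass[prb,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{A Universal Lower Bound on the Number of Soft Modes\\ of Isostatic Systems with Isotropic Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider mechanical systems with as many bonds as degrees of freedom. The bonds are real, independent and isotropic: they may be centered Gaussian vectors with arbitrary covariances, or springs with uniformly random directions. We prove that on average at least a fraction $\omega/(28\Omega)$ of the modes, zero modes included, have frequency at most $\omega$, for every $\omega$ below an explicit frequency scale $\Omega$. This holds for any masses, size, dimension and connectivity. An excess fraction $\delta$ of bonds can postpone the linear bound only to $\omega$ of order $\delta\Omega$. At imaginary frequency, the Marchenko-Pastur law is an exact lower bound for the averaged resolvent. A resolvent bound of the same order holds for isostatic frameworks of bounded degree and bounded reference bond length in $d\ge2$ dimensions, with independent Gaussian displacements of the nodes, provided a positive fraction of the nodes have $d+1$ or $d+2$ neighbors. In all these systems the spectral dimension, if it exists, is at most one.
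\end{abstract}

\maketitle

{\it Introduction.} Near equilibrium, a mechanical system with $N$ degrees of freedom obeys $M\ddot x+Kx=0$, where $M>0$ and $K\ge0$ are real symmetric matrices. The squared eigenfrequencies $\omega_1^2,\ldots,\omega_N^2$ are the eigenvalues of $M^{-1}K$. Suppose that the system is held together by $B$ unstressed bonds, and that bond $b$ stores the energy $\frac12(c_b\cdot x)^2$. Then
\begin{equation}\label{K}
K=\sum_{b=1}^B c_bc_b^T=C^TC ,
\end{equation}
where $C$ is the $B\times N$ matrix with rows $c_b^T$. We call the system {\em isostatic} if it satisfies Maxwell's count $B=N$ \cite{Maxwell}. We shall study the number of modes up to frequency $\omega$, and the resolvent at imaginary frequency,
\begin{equation}\label{defs}
\cN(\omega)=\#\{k:\ 0\le\omega_k\le\omega\},\qquad
\chi(\eta)=\frac1N\av{\sum_{k=1}^N\frac1{\omega_k^2+\eta^2}} .
\end{equation}
Brackets denote the average over disorder.

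In an ordinary $d$-dimensional crystal, $\cN(\omega)/N$ grows like $\omega^d$. Feinberg and Riser \cite{FR} found linear growth instead, both in composite pendula and in a random matrix model in which $C$ is a square Ginibre matrix. They proposed that this nonvanishing density of modes at zero frequency, that is, spectral dimension $d_S=1$, is universal among highly connected systems. The same plateau appears in simulations of jammed packings \cite{OSLN}, where each particle has only a few neighbors. What the packings share with the matrix model is that $C$ is square. Squareness alone, however, forces nothing. The unit matrix has a gap, and the twisted kagome lattice has ordinary acoustic phonons \cite{SSML,KL}.

In this Letter we prove that squareness, together with real isotropic disorder, does force an at least linear mode count, in every geometry. The bound holds at each finite $N$ and requires no knowledge of the eigenvectors, which may be localized or extended. We then prove a weaker statement for frameworks whose bond directions are determined by random node positions, and are therefore not independent.

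\medskip
{\it Disordered Networks.} We call bond $b$ {\em isotropic} if $c_b=L_bn_b$, where $L_b$ is any fixed real $N\times d_b$ matrix and the random vector $n_b\in\RR^{d_b}$ is of one of two kinds:
\begin{itemize}
\item[(i)] $n_b$ is a standard Gaussian vector. We then put $S_b=L_bL_b^T$.
\item[(ii)] $d_b\ge2$, the law of $n_b$ is rotation invariant, and $|n_b|\le1$. We then put $S_b=L_bL_b^T/(d_b-1)$.
\end{itemize}
Thus every centered Gaussian vector is isotropic in this sense, whatever its covariance. Assume that $R\ge1$ of the $B$ bonds are isotropic and independent. The remaining bonds and the mass matrix are arbitrary and fixed. Let $\Omega>0$ be any number such that
\begin{equation}\label{Omega}
\sum_{b\ {\rm isotropic}}S_b\le\Omega^2M .
\end{equation}
If all bonds are Gaussian, we may take for $\Omega$ the highest eigenfrequency of the system with stiffness matrix $\av K$. Masses or graphs that are random, but independent of the $n_b$, are covered by conditioning.

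Here are four examples.

(a) The entries of $C$ are independent centered Gaussians with arbitrary variances $\sigma_{bj}^2\ge0$, and $M\ge m_0$. Then $\Omega^2=m_0^{-1}\max_j\sum_b\sigma_{bj}^2$ will do. This includes the real ensemble of \cite{FR}, and Gaussian random hopping on any bipartite graph.

(b) Each site $b$ of a periodic $d$-dimensional cubic lattice carries a unit mass and a bond $c_b=\sum_{j\sim b}t_{bj}(e_j-e_b)$, with independent standard Gaussians $t_{bj}$. This model respects translation invariance and has been studied numerically as a model of a glass \cite{BKP}. Here $\Omega^2=8d$.

(c) Unit masses moving in $\RR^d$, $d\ge2$, sit on the nodes of any graph of maximal degree $Z$. Each edge is a unit spring with an independent, uniformly distributed direction, so that $c_{ij}=(e_i-e_j)\otimes n_{ij}$. Here $\Omega^2=2Z/(d-1)$. On random graphs this is the jamming model of \cite{Parisi,BPPS}.

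(d) Rigid bodies in space are joined by elastic bars, each lying on a line through a prescribed point in an independent, uniformly random direction $n_b$. The elongation of a bar is linear in $n_b$, so the bonds are of kind (ii). The matrix $M$ contains the inertia tensors.

Our main result is the following.

\begin{theorem}\label{count}
Suppose that $R$ of the $B$ bonds are independent and isotropic, the others are fixed, and \eqref{Omega} holds. Then for every $\omega>0$,
\begin{equation}\label{main}
\av{\cN(\omega)}\ \ge\ \frac{R\,\omega}{24\,\Omega+4\,\omega}-\frac{B-N}2 .
\end{equation}
In particular, if $R=B=N$, then $\av{\cN(\omega)}\ge N\omega/(28\Omega)$ for all $\omega\le\Omega$.
\end{theorem}

The constants in \eqref{main} are not optimal. For the resolvent we obtain the optimal constant.

\begin{theorem}\label{resolvent}
Under the same assumptions, for every $\eta>0$,
\begin{equation}\label{MP}
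\bigl(B-N+\eta^2N\chi(\eta)\bigr)\bigl(R+\Omega^2N\chi(\eta)\bigr)\ \ge\ R^2 .
\end{equation}
In particular, if $R=B=N$, then $\eta\chi(\eta)\ge2\big/\bigl(\eta+\sqrt{\eta^2+4\Omega^2}\bigr)$.
\end{theorem}

For $R=B$, equality in \eqref{MP} is the Marchenko-Pastur equation \cite{MP}. It is attained in the large-$N$ limit when $M=1$ and $C$ has i.i.d.\ Gaussian entries of variance $\Omega^2/B$. In this sense the fully connected system is the stiffest one with given $\Omega$ and $B/N$.

Theorem~\ref{count} has three immediate consequences. First, let $R=B$ and $\delta=(B-N)/B>0$. Then
\begin{equation}\label{onset}
\av{\cN(\omega)}\ge\frac{B\,\omega}{56\,\Omega}\qquad\text{for}\quad 28\,\delta\,\Omega\le\omega\le\Omega .
\end{equation}
The onset scale $\delta\Omega$ cannot be lowered, since the Marchenko-Pastur spectrum begins at $\Omega(1-\sqrt{1-\delta})\ge\delta\Omega/2$.

Second, exact isotropy is unnecessary. Suppose that the bonds are independent, and that the law of each is a mixture of an isotropic law, with weight $q$, and an arbitrary law. Condition on which bonds are drawn from the arbitrary part, and on their values. Since \eqref{main} is linear in $R$, it holds with $R$ replaced by $qB$ and with $\Omega$ computed from the isotropic parts. This covers bond directions with any density bounded below on the sphere. It also covers bonds with $k\ge2$ random entries whose joint density is bounded below near the origin.

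Third, the bound describes typical samples. Changing one bond changes $\cN(\omega)$ by at most one. Hence $\cN(\omega)$ falls below its mean by $t$ with probability at most $e^{-2t^2/B}$ \cite{McDiarmid}.

A bound of the form \eqref{onset} was predicted for jammed solids by Wyart, Nagel and Witten \cite{WNW}. They cut the bonds crossing a set of planes and used the released modes as trial functions. Their argument assumes that these modes spread through the sample, which fails in some isostatic lattices \cite{SSML,KL}. On tree-like graphs the plateau has been studied by the cavity method \cite{Parisi,BPPS}. That real and complex disorder differ at zero frequency is known from calculations for chiral Hamiltonians \cite{BMF,GC}; the equation $\det C=0$ is one condition in the real case and two in the complex case.

On the rigorous side, linear lower bounds on the number of small singular values are known for matrices with i.i.d.\ entries \cite{Szarek,Wei}. For i.i.d.\ rows, Mourtada \cite{Mourtada} obtained lower bounds of Marchenko-Pastur type from convexity and from the sum rule \eqref{sumrule} below. The last step of our proof of Theorem~\ref{resolvent} is of the same kind. His argument uses exchangeability of the rows, which is lost once each bond has its own place in a network. We know of no earlier proof of a linear mode count valid for arbitrary geometry.

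\medskip
{\it Rotating a Single Bond.} Replacing $c_b$ by $M^{-1/2}c_b$, we may assume from now on that $M=1$.

To each isotropic bond we attach a partner $c_b'=L_bn_b'$, independently for different bonds. In case (i), $n_b'$ is an independent copy of $n_b$. In case (ii), it is uniformly distributed among the vectors orthogonal to $n_b$ and of the same length. For a pair of vectors $(c,c')$, write
\[
c_\theta=c\cos\theta+c'\sin\theta,\qquad c'_\theta=-c\sin\theta+c'\cos\theta .
\]
In both cases the law of $(c_b,c_b')$ is invariant under this rotation, and the conditional average given $c_b$ satisfies
\begin{equation}\label{partner}
\av{c_b'c_b'^T\,\big|\,c_b}\le S_b .
\end{equation}
These are the only properties of the disorder that we shall use. The average over $\theta$, denoted by a bar, can be performed exactly. It plays the role that spectral averaging \cite{Wegner,SW} plays for diagonal disorder.

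\begin{lemma}\label{rotation}
Let $A\ge0$ be a real symmetric matrix, $c,c'\in\RR^N$ and $z>0$. Put $G_\theta=(A+c_\theta c_\theta^T+z)^{-1}$ and
\[
D_A(z)=\left[\frac{\det(A+cc^T+c'c'^T+z)}{\det(A+z)}\right]^{1/2}.
\]
Then $D_A(z)$ is nonincreasing in $A$, and
\begin{equation}\label{identities}
\overline{1-c_\theta^TG_\theta c_\theta}=\frac1{D_A(z)},\qquad
\overline{1+c_\theta'^TG_\theta c'_\theta}=D_A(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the $N\times2$ matrix with columns $c,c'$, and let $\Gamma=1+W^T(A+z)^{-1}W$. Then $D_A^2=\det\Gamma$, which gives the monotonicity. Put $e_\theta=(\cos\theta,\sin\theta)^T$. Adding $c_\theta c_\theta^T$ to $A+z$ multiplies the determinant by $e_\theta^T\Gamma e_\theta$. Adding both $c_\theta c_\theta^T$ and $c'_\theta c_\theta'^T$, whose sum is $WW^T$, multiplies it by $\det\Gamma$. The formula for the determinant of a rank-one perturbation therefore gives
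\[
1-c_\theta^TG_\theta c_\theta=\frac1{e_\theta^T\Gamma e_\theta},\qquad
1+c_\theta'^TG_\theta c'_\theta=\frac{\det\Gamma}{e_\theta^T\Gamma e_\theta}.
\]
Finally, if $\gamma_1,\gamma_2$ are the eigenvalues of $\Gamma$, the average of $(\gamma_1\cos^2\theta+\gamma_2\sin^2\theta)^{-1}$ is $(\gamma_1\gamma_2)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{resolvent}]
Let $G=(K+\eta^2)^{-1}$. The numbers $a_b=1-c_b^TGc_b=\eta^2[(CC^T+\eta^2)^{-1}]_{bb}$ are positive, and
\begin{equation}\label{sumrule}
\sum_{b=1}^Ba_b=B-\Tr KG=B-N+\eta^2\Tr G .
\end{equation}
For an isotropic bond $b$, let $D_b=D_A(\eta^2)$ with $A=K-c_bc_b^T$ and $(c,c')=(c_b,c_b')$. This pair is independent of $A$ and its law is rotation invariant. Hence \eqref{identities} and \eqref{partner} give
\[
\av{1/D_b}=\av{a_b},\qquad \av{D_b}=1+\av{c_b'^TGc_b'}\le1+\Tr S_b\av G .
\]
Summing over the isotropic bonds, we get $\sum\av{1/D_b}\le B-N+\eta^2N\chi$ and $\sum\av{D_b}\le R+\Omega^2N\chi$. By the Cauchy-Schwarz inequality, the product of the two sums is at least $R^2$.
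\end{proof}

\medskip
{\it Counting the Modes.} Theorem~\ref{resolvent} does not imply Theorem~\ref{count}, because $\chi(\eta)$ may be dominated by modes far above $\eta$. To isolate the low modes we use the dependence of \eqref{identities} on $z$.

Fix $\omega>0$ and put $\lambda=\omega^2$. For $A\ge0$, let $n_A(t)$ be the number of eigenvalues of $A$ in $[0,t]$, and define the smoothed count
\[
\Phi(A)=\frac1\lambda\int_0^\lambda n_A(t)\,dt .
\]
By interlacing, adding one bond lowers $n_A(t)$, and hence $\Phi(A)$, by an amount in $[0,1]$.

In the setting of Lemma~\ref{rotation}, write $A=C_A^TC_A$, and let $C_\theta$ be $C_A$ with the row $c_\theta^T$ appended. We introduce two measures on $[0,\infty)$. Let $u_A$ be the $\theta$-average of the spectral measure of $C_\theta C_\theta^T$ in the basis vector of the appended row. Let $v_A$ be the $\theta$-average of the spectral measure of $C_\theta^TC_\theta$ in the vector $c_\theta'$. Near the origin, $u_A$ measures the part taken by the bond in nearly balanced patterns of stress, and $v_A$ measures how much the soft modes stretch its partner. Equations \eqref{identities} read
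\begin{equation}\label{stieltjes}
\frac1{zD_A(z)}=\int\frac{du_A(t)}{t+z},\qquad D_A(z)=1+\int\frac{dv_A(t)}{t+z}.
\end{equation}

\begin{lemma}\label{low}
Let $k_A=\frac12\left[\Phi(A)-\Phi(A+cc^T+c'c'^T)\right]$. Then
\begin{equation}\label{lowbounds}
v_A([0,\lambda])\ge\frac{\lambda\,k_A\,D_A(\lambda)}2,\qquad
u_A([0,\lambda])\ge\frac{1-k_A}{2D_A(\lambda)} .
\end{equation}
\end{lemma}

\begin{proof}
We use the exponential representation of Stieltjes functions \cite{AD}. For a measurable $\varphi:[0,\lambda]\to[0,1]$, put
\[
E_\varphi(z)=\exp\int_0^\lambda\frac{\varphi(t)\,dt}{t+z}.
\]
This function is analytic off $[-\lambda,0]$ and positive on the rest of the real axis. For ${\rm Im}\,z>0$ its argument lies in $(-\pi,0]$, and at infinity it equals $1+z^{-1}\int\varphi+O(z^{-2})$. By the Herglotz representation, $E_\varphi(z)=1+\int d\mu_\varphi(t)/(t+z)$, where $\mu_\varphi$ is a positive measure on $[0,\lambda]$ of mass $\int\varphi$. It has no atom at $\lambda$, because $E_\varphi$ is positive on $(-\infty,-\lambda)$.

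Suppose that a function $F(z)={\rm const}+\int d\mu(t)/(t+z)$, with $\mu$ a finite positive measure on $[0,\infty)$, factorizes as $F=E_\varphi H$. Suppose also that $H$ is analytic off $(-\infty,-\lambda]$, and is positive and nonincreasing on $(-\lambda,\infty)$. Stieltjes inversion gives $d\mu(t)=H(-t)\,d\mu_\varphi(t)$ on $[0,\lambda)$. Since $H(-t)\ge H(\lambda)$ and $E_\varphi(\lambda)\le2$, we obtain
\begin{equation}\label{factor}
\mu([0,\lambda])\ \ge\ H(\lambda)\int_0^\lambda\varphi\ \ge\ \frac{F(\lambda)}2\int_0^\lambda\varphi .
\end{equation}

Now let $\xi=\frac12(n_A-n_{A+cc^T+c'c'^T})$. This function has compact support, takes values in $[0,1]$, and satisfies $\int_0^\lambda\xi=\lambda k_A$. Writing the determinants in $D_A$ as products over eigenvalues gives
\[
D_A(z)=\exp\int_0^\infty\frac{\xi(t)\,dt}{t+z}=E_\xi(z)\,h(z),\qquad h(z)=\exp\int_\lambda^\infty\frac{\xi(t)\,dt}{t+z}.
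\]
This formula continues \eqref{stieltjes} analytically to all $z\notin(-\infty,0]$. The function $h$ is nonincreasing on $(-\lambda,\infty)$, so \eqref{factor} applies to $F=D_A$ and gives the first bound.

For the second bound, note that $E_\xi E_{1-\xi}=(z+\lambda)/z$, so that
\[
\frac1{zD_A(z)}=\frac{E_{1-\xi}(z)}{(z+\lambda)h(z)} .
\]
On $(-\lambda,\infty)$, the logarithmic derivative of $(z+\lambda)h(z)$ equals $(z+\lambda)^{-1}-\int_\lambda^\infty\xi(t)(t+z)^{-2}dt$. It is nonnegative because $\xi\le1$. Thus \eqref{factor} applies to $F=1/(zD_A)$ with $\varphi=1-\xi$.
\end{proof}

Applied to one system, \eqref{lowbounds} bounds the product of the two weights by a multiple of $k_A(1-k_A)$, which may vanish. We therefore compare two systems. In a slightly diluted network, $k_A$ is typically bounded away from $0$. In a slightly overbraced network it is typically bounded away from $1$. The unknown factors $D_A(\lambda)$ of the two networks can be compared by monotonicity.

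\begin{proof}[Proof of Theorem \ref{count}]
Put $n=\av{\cN(\omega)}$ and $m=n+(B-N)/2$. Mark each isotropic bond independently with probability $p\in[0,1)$; brackets now include the average over the marks. Let $C^-$ be $C$ with the marked rows deleted. Let $C^+$ be $C$ with the partners of the marked rows appended. Put $K^\pm=(C^\pm)^TC^\pm$ and
\[
\phi(p)=\av{\Phi(K^-)+\Phi(K^+)} .
\]
Then $\phi(0)\le2n$. The matrix $K^-$ has at least $N-B+\#\{\text{marks}\}$ zero modes, so $\phi(p)\ge N-B+pR$. Therefore
\begin{equation}\label{increment}
\phi(p)-\phi(0)\ge pR-2m .
\end{equation}

We now bound $\phi'$ from above. For an isotropic bond $b$, let $A_b^\pm$ be $K^\pm$ with the terms $c_bc_b^T$ and $c_b'c_b'^T$ omitted wherever they occur. These two matrices are independent of $(c_b,c_b')$ and of the mark of $b$, and $A_b^-\le A_b^+$. Define
\[
\alpha_b=\Phi(A_b^-)-\Phi(A_b^-+c_bc_b^T),\qquad
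\beta_b=\Phi(A_b^++c_bc_b^T)-\Phi(A_b^++c_bc_b^T+c_b'c_b'^T).
\]
Both numbers lie in $[0,1]$. Differentiating the product law of the marks gives $\phi'(p)=\sum_b\av{\alpha_b-\beta_b}$. Here and below the sums run over the isotropic bonds.

Apply Lemma~\ref{low} to the pair $(c_b,c_b')$, and put $v_b=v_{A_b^-}([0,\lambda])$ and $u_b=u_{A_b^+}([0,\lambda])$. We have $k_{A_b^-}\ge\alpha_b/2$ and $1-k_{A_b^+}\ge(1-\beta_b)/2$. Lemma~\ref{rotation} gives $D_{A_b^-}(\lambda)\ge D_{A_b^+}(\lambda)$. Multiplying the two bounds \eqref{lowbounds}, we find $u_bv_b\ge\lambda\,\alpha_b(1-\beta_b)/16$. Hence
\begin{equation}\label{onebond}
\alpha_b-\beta_b\ \le\ \alpha_b(1-\beta_b)\ \le\ \sqrt{\alpha_b(1-\beta_b)}\ \le\ \frac4\omega\sqrt{u_bv_b}\,.
\end{equation}

Both $u_b$ and $v_b$ refer to systems that contain exactly one copy of bond $b$. This allows us to sum them over $b$. Let $P^+$ and $P^-$ be the spectral projections on $[0,\lambda]$ of $C^+(C^+)^T$ and of $K^-$, respectively. By rotation invariance of $(c_b,c_b')$ and by \eqref{partner},
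\[
\av{u_b}=\av{P^+_{bb}\,\big|\,b\text{ unmarked}},\qquad
\av{v_b}=\av{c_b'^TP^-c_b'\,\big|\,b\text{ unmarked}}\le\av{\Tr S_bP^-\,\big|\,b\text{ unmarked}} .
\]
The matrices $C^+(C^+)^T$ and $K^+$ have the same nonzero eigenvalues, and $K^+\ge K$. Thus $\Tr P^+\le\cN(\omega)+B-N+\#\{\text{marks}\}$. By interlacing, $\Tr P^-\le\cN(\omega)+\#\{\text{marks}\}$. Together with \eqref{Omega}, this yields
\[
(1-p)\sum_b\av{u_b}\le n+B-N+pR,\qquad (1-p)\sum_b\av{v_b}\le\Omega^2(n+pR).
\]
We insert these bounds into \eqref{onebond}. The Cauchy-Schwarz inequality and the inequality between the geometric and arithmetic means give
\begin{equation}\label{derivative}
\phi'(p)\le\frac{4\Omega}{\omega}\,\frac{m+pR}{1-p}.
\end{equation}
Integrating \eqref{derivative} and comparing with \eqref{increment}, we obtain
\[
pR-2m\le\frac{4\Omega}\omega\,\frac{p\,(m+pR/2)}{1-p}\qquad(0<p<1).
\]
If $m\le pR/4$, this implies $1-p\le6p\,\Omega/\omega$, that is, $p\ge\omega/(6\Omega+\omega)$. Consequently $m>pR/4$ for every $p<\omega/(6\Omega+\omega)$, which proves \eqref{main}.
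\end{proof}

\medskip
{\it Frameworks with Displaced Nodes.} In a network of point masses embedded in space, the direction of a spring is fixed by the positions of its ends. Moving one node turns several springs at once, so the preceding theorems do not apply. A resolvent bound nevertheless survives.

Consider a simple graph with $V$ nodes at reference positions $r_i^0\in\RR^d$, such that $|r_i^0-r_j^0|\le1$ along every edge. Displace the nodes to $r_i=r_i^0+\sigma\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors. Put a unit mass on each node and an unstressed unit spring on each edge. Then $N=dV$ and
\[
c_{ij}=(e_i-e_j)\otimes\frac{r_i-r_j}{|r_i-r_j|}.
\]

\begin{theorem}\label{framework}
Let $d\ge2$ and $\sigma,f>0$. Suppose that $B\le N$, that all degrees are at most $Z$, and that at least $fV$ nodes have degree $d+1$ or $d+2$. Then there is a constant $\gamma>0$, depending only on $d,\sigma,f$ and $Z$, such that $\chi(\eta)\ge\gamma/\eta$ for all $0<\eta\le1$.
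\end{theorem}

In the plane, the condition on $f$ holds with $f=\frac12$ whenever $B\le N$ and all degrees are at least three. The theorem also applies to large pieces of the square lattice and of the kagome lattice, twisted or not.

The proof shows that a unit vector built from the minors of $C$ must turn through a finite angle as one node moves. This is in the spirit of sign-change arguments for real wave functions \cite{HLH}. The degree count in Step 2 parallels that for the pure condition of a framework \cite{WW}.

\begin{proof}
We write $\lesssim$ for inequalities up to constants that depend only on $d,\sigma,f,Z$.

{\em Step 1: the vector of minors.} For any real $B\times N$ matrix $C$, let $Y$ be $C$ with the $N$ rows $\eta e_\mu^T$ appended. Let $\Psi$ be the exterior product of the columns of $Y$, and put $\psi=\Psi/|\Psi|$. The coordinates of $\Psi$ are the $N\times N$ minors of $Y$. As before, let $G=(C^TC+\eta^2)^{-1}=(Y^TY)^{-1}$ and $a_b=1-c_b^TGc_b$.

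By the Cauchy-Binet formula, the squared coordinates of $\psi$ whose minors omit a given row $y^T$ of $Y$ add up to $\det(Y^TY-yy^T)/\det Y^TY=1-y^TGy$. Thus the minors that omit bond $b$ have total weight $a_b$, and those that contain the row $\eta e_\mu^T$ have total weight $\eta^2G_{\mu\mu}$.

Next, $\psi$ is the exterior product of the orthonormal columns of $YG^{1/2}$. When $C$ varies, only the parts of their derivatives orthogonal to the range of $Y$ contribute to $\dot\psi$. If $\dot C$ is supported on a set $I$ of rows and a set $J$ of columns, it follows that
\begin{equation}\label{speed}
|\dot\psi|^2=\bigl\|(1-YGY^T)\dot YG^{1/2}\bigr\|_{\rm HS}^2=\Tr\,(1-CGC^T)\,\dot CG\dot C^T\le\|\dot C\|^2\sum_{b\in I}a_b\sum_{\mu\in J}G_{\mu\mu}.
\end{equation}

{\em Step 2: a cubic polynomial.} Fix a node $i$ of degree $k\in\{d+1,d+2\}$, and freeze all other nodes. Denote the positions of its neighbors by $q_1,\ldots,q_k$. Let $\tilde C$ be $C$ with each of the $k$ rows at $i$ multiplied by the corresponding length $|r_i-q_j|$. These rows become affine in $r_i$, and the other rows do not depend on $r_i$. From now on $\Psi$ and $\psi$ are formed from $\tilde C$. Thus $\Psi$ is a polynomial in $r_i$ of degree at most $d+2$.

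Let $\Psi^\circ$ be the part of $\Psi$ consisting of the minors that contain all $k$ bonds at $i$, and none of the $d$ rows $\eta e_\mu^T$ belonging to node $i$. Expand such a minor along the $d$ columns of node $i$. Each term is the product of a determinant $\det(r_i-q_{j_1},\ldots,r_i-q_{j_d})$, which is affine in $r_i$, and a minor with only $k-d\le2$ nonconstant rows. Hence $\Psi^\circ$ has degree at most three. It vanishes at each $r_i=q_j$, where one of the rows vanishes.

{\em Step 3: a vanishing average.} Let $y_1,\ldots,y_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere. Consider $X=sy+w$, with the following three independent ingredients. The vector $y$ is a uniformly chosen vertex. The number $s$ equals $2$ with probability $\frac18$, and $0$ otherwise. The vector $w$ is rotation invariant, with $|w|^2$ uniform on $[\frac13,\frac23]$. The means of $s^2$, $|w|^2$ and $s^3$ are $\frac12$, $\frac12$ and $1$. Since $y$ has mean zero and covariance $1/d$, the vectors $X$ and $y$ have the same moments up to order three.

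The vector $X$ has a bounded density $\rho$. Its support lies in the connected smooth domain
\[
U=\{x:\ |x|<3,\ |x-y_j|>\tfrac1{10}\text{ for all }j\}.
\]
Let $\ell$ be the affine map with $\ell(y_j)=q_j$ for $j\le d+1$. Let $\mathcal E_i$ be the event that $|\ell(x)-r_i^0-x|\le\frac1{10}$ for all $|x|\le3$ and, if $k=d+2$, that $5\le|q_{d+2}-r_i^0|\le6$. This event depends only on the neighbors of $i$, and its probability is $\gtrsim1$. On $\mathcal E_i$, set $r_i=\ell(x)$ and regard all quantities as functions of $x\in U$. By Step 2 and the equality of moments,
\begin{equation}\label{cubature}
\int_U\rho\,\Psi^\circ\,dx=\frac1{d+1}\sum_{j=1}^{d+1}\Psi^\circ(y_j)=0 .
\end{equation}

{\em Step 4: the unit vector must turn.} Norms on scalar polynomials of degree at most $d+2$ are equivalent. Apply this to the component of $\Psi(x)$ along $\psi(x_0)$, for any $x_0\in U$. We get $\sup_U|\Psi|\lesssim\int\rho|\Psi|$. The probability density $\hat\rho=\rho|\Psi|/\int\rho|\Psi|$ is therefore $\lesssim1$.

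Put $\psi^\circ=\Psi^\circ/|\Psi|$, and let $\psi_U$ be the mean of $\psi$ over $U$ with respect to Lebesgue measure. By \eqref{cubature}, $\int\hat\rho\,\psi^\circ=0$, so $|\psi_U|\le\int\hat\rho\,(|\psi_U-\psi|+|\psi-\psi^\circ|)$. Since $|\psi|=1$, we also have $1\le|\psi_U|+\int\hat\rho\,|\psi-\psi_U|$. The $L^1$ Poincar\'e inequality on $U$ now gives
\begin{equation}\label{turn}
1\lesssim\int_U\bigl(|\nabla\psi|+|\psi-\psi^\circ|\bigr)\,dx .
\end{equation}
The Poincar\'e constant does not depend on the number of components of $\psi$. To see this, apply the scalar inequality to the inner product of $\psi$ with a standard Gaussian vector, and average.

{\em Step 5: summation over nodes.} On $\mathcal E_i$ and for $x\in U$, the lengths $|r_i-q_j|$ lie in $[\frac1{20},10]$. Thus $\tilde C=\Lambda C$, where $\Lambda$ is diagonal with entries in this interval. The quantities formed from $\tilde C$ then satisfy $\tilde G\lesssim G$ and $\tilde a_b=\eta^2\Lambda_{bb}^{-2}[(CC^T+\eta^2\Lambda^{-2})^{-1}]_{bb}\lesssim a_b$.

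Let $a^{(i)}$ be the sum of $a_b$ over the bonds at $i$. Let $g^{(i)}$ be the sum of $G_{\mu\mu}$ over the coordinates of $i$ and of its neighbors. Step 1 gives $|\nabla\psi|^2\lesssim a^{(i)}g^{(i)}$ and $|\psi-\psi^\circ|^2\lesssim a^{(i)}+\eta^2g^{(i)}$. On $\mathcal E_i$, the conditional density of $x=\ell^{-1}(r_i)$ given the other nodes is $\gtrsim1$ on $U$. Averaging \eqref{turn} over $\mathcal E_i$ therefore yields
\[
1\lesssim\av{\sqrt{a^{(i)}g^{(i)}}+\sqrt{a^{(i)}+\eta^2g^{(i)}}\,}.
\]
By \eqref{sumrule} and $B\le N$, we have $\sum_ia^{(i)}\le2\eta^2\Tr G$. Also $\sum_ig^{(i)}\le(Z+1)\Tr G$. Sum over the nodes of degree $d+1$ or $d+2$, of which there are at least $fV$, and use the Cauchy-Schwarz inequality. The result is $1\lesssim\eta\chi+\eta\sqrt\chi$. For $\eta\le1$ the right side is at most $\eta\chi+\sqrt{\eta\chi}$, so $\eta\chi\gtrsim1$.
\end{proof}

\medskip
{\it Highly Connected Systems.} High connectivity played no part in the lower bounds. What it supplies is a matching upper bound.

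\begin{corollary}
Let $B=N$, and let the bonds be independent centered real Gaussian vectors. Suppose that their covariances satisfy \eqref{Omega}, and that $S_b\ge\Omega_-^2M/N$ for all $b$ and some $\Omega_->0$. Then
\begin{equation}\label{twosided}
\frac{\omega}{28\,\Omega}\ \le\ \frac{\av{\cN(\omega)}}N\ \le\ \frac{2\,\omega}{\Omega_-}+\frac2N\qquad(0<\omega\le\Omega).
\end{equation}
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{count}. The upper bound is a standard use of the negative second moment identity \cite{TV}: for a matrix with linearly independent rows, the sum of the inverse squared singular values equals the sum of the inverse squared distances of each row from the span of the others.

Take $M=1$ and $j=\lceil N\omega/\Omega_-\rceil$. If $j+1\ge N$, there is nothing to prove. Otherwise delete $j+1$ bonds, which can only increase $\cN(\omega)$. Each of the distances is now the length of a Gaussian vector in $j+2$ dimensions with covariance at least $\Omega_-^2/N$. Its inverse square has mean at most $N/(j\Omega_-^2)$. Counting also the $j+1$ zero modes, we find $\av{\cN(\omega)}\le j+1+\omega^2N^2/(j\Omega_-^2)\le2+2N\omega/\Omega_-$.
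\end{proof}

The corollary covers the real ensemble of \cite{FR}, upon conditioning on $M$. It also covers any isostatic Gaussian network with unit masses and bounded $\Omega$ after a real Ginibre matrix of any fixed strength has been added to $C$. Neither freeness nor invariance under changes of basis is needed.

\medskip
{\it Specific Heat of the Phonons.} After quantization, a mode of frequency $\omega_k>0$ contributes $k_{\rm B}(x/\sinh x)^2$ to the heat capacity at temperature $T$, where $x=\hbar\omega_k/(2k_{\rm B}T)$. This exceeds $0.92\,k_{\rm B}$ when $\hbar\omega_k\le k_{\rm B}T$. Let $R=B=N$, and suppose that $K$ is almost surely invertible. Theorem~\ref{count} then bounds the averaged specific heat per degree of freedom:
\begin{equation}
\frac{c_V(T)}{k_{\rm B}}\ge\frac{k_{\rm B}T}{31\,\hbar\Omega}\qquad\text{for}\quad k_{\rm B}T\le\hbar\Omega .
\end{equation}
In these harmonic systems the specific heat thus vanishes no faster than linearly. This excludes exponential decay, and it excludes the Debye law $T^d$ for every $d\ge2$.

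\medskip
{\it The spectral dimension.} Consider a sequence of isostatic systems with $N\to\infty$, and with $\Omega$, or the parameters of Theorem~\ref{framework}, held fixed. Let $\nu(\omega)$ be a limit of the distribution functions $\av{\cN(\omega)}/N$. If all bonds are independent and isotropic, Theorem~\ref{count} gives $\nu(\omega)\ge\omega/(28\Omega)$ for every $\omega\le\Omega$.

The resolvent bounds carry over to $\nu$ as follows. In the limit, $\chi(\eta)=\int_0^\infty2\omega\,\nu(\omega)(\omega^2+\eta^2)^{-2}d\omega$. If $\nu(\omega)\le a\omega$ near the origin, then $\chi(\eta)\le\pi a/(2\eta)+O(1)$. Theorem~\ref{resolvent} therefore implies
\begin{equation}\label{plateau}
\limsup_{\omega\to0}\frac{\nu(\omega)}\omega\ge\frac2{\pi\Omega}.
\end{equation}
Whenever the zero-frequency density $\lim\nu(\omega)/\omega$ exists, it is at least the Marchenko-Pastur value $2/(\pi\Omega)$. For the frameworks of Theorem~\ref{framework}, the bound \eqref{plateau} holds with $\gamma$ in place of $1/\Omega$. In both settings, a law $\nu(\omega)=\omega^{d_S+o(1)}$ is possible only with $d_S\le1$. Under the assumptions of the corollary, with $\Omega_-$ fixed, $d_S$ exists and equals one.

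Simple examples mark the limits of this universality. Reality is essential: if $C$ is diagonal with standard complex Gaussian entries, then $\nu(\omega)=1-e^{-\omega^2}$. Real and complex disorder, which give the same limiting spectrum in the fully connected model \cite{FR}, are thus not interchangeable in general. Symmetry under $c_b\to-c_b$ cannot replace isotropy, since a diagonal matrix of random signs has a gap. High connectivity cannot replace Maxwell's count, since the Marchenko-Pastur spectrum has a gap for $B/N>1$. Finally, there is no general linear upper bound. A bidiagonal $C$ with i.i.d.\ Gaussian entries describes Dyson's chain, for which $\nu(\omega)$ is of order $1/\log^2\omega$ \cite{Dyson,KV}.

Our results for frameworks are less complete than those for independent bonds. We have obtained the linear count there only along a sequence of frequencies tending to zero. The constant $\gamma$ comes from large displacements and is very small when $\sigma$ is small. Three-dimensional frameworks in which every node has six neighbors are not covered. Nor are jammed packings, whose contact graph depends on the positions of the particles. We leave open whether a bound like \eqref{main} holds at every frequency in these cases.

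\end{document}
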